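\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Volume Proof of the Outer Bound for the Gaussian Two-way Diamond Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two terminals that exchange messages through two non-interfering relays over half-duplex Gaussian links. Prathyusha, Bhashyam and Thangaraj bounded the capacity region of this network by eight inequalities involving six states. Their bound covers all protocols with a state sequence fixed in advance and a power constraint in each state, and was obtained by evaluating the half-duplex cutset bound. We give a short, self-contained proof of the same theorem that uses neither the cutset bound nor any entropy or mutual information. Adding the signals that cross a cut to the noise is a volume-preserving map, and this gives an exact identity for every code. Jensen's inequality turns the identity into all eight inequalities.
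\end{abstract}

\section{Introduction}
In the Gaussian diamond channel \cite{SG}, two parallel relays form the only connection between two terminals. The usual converse tool for such networks is the cutset bound \cite{CE}, \cite[Thm.~15.10.1]{CT}, which has a half-duplex form \cite{KSA}. In \cite{BMK}, this form was applied to one-way communication over the diamond channel. In \cite{APBT}, it was applied to two-way communication through a single relay.

In \cite[Thm.~1]{PBT}, Prathyusha, Bhashyam and Thangaraj obtained an outer bound for the two-way diamond channel. Their argument discards eight dominated states, quotes the half-duplex cutset bound, lists the mutual information terms for eight cuts, and bounds these terms for Gaussian links. We know of no other proof of their theorem.

In this paper, we prove that theorem directly from the definition of a code, for fixed state sequences and per-state power constraints. The idea is to regard the signals crossing a cut as a shift of the noise. The decoder's decision is a function of the shifted noise, so the decoding regions partition the noise space. By causality, the shift preserves volume. Integrating one Gaussian weight over the partition then bounds the number of messages. The two other networks studied in \cite{PBT}, which have an additional link, are not considered here.

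The ideas behind the proof are classical. Counting messages by volume goes back to Shannon \cite{Sh}. The Gaussian weight is an auxiliary output distribution as in the meta-converse of \cite{PPV}, and the closest uses of that method are for Gaussian channels with feedback \cite{FT1,TFT}. Volume preservation is the counterpart of the entropy identity $h(Y^n|W)=h(Z^n)$ in the feedback converse of \cite{CP}. In \cite{FT2}, a strong form of the cutset bound for Gaussian networks was proved by a method of types with quantization. Our contribution is to arrange the volume argument so that it gives the bound of \cite{PBT} without passing through a general network theorem.

\section{Two-way Gaussian Diamond Channel}
Each relay $R_j$, $j=1,2$, is joined to the terminals $A$ and $B$ by reciprocal links of gains $h_{aj}$ and $h_{bj}$. There are no other links. We scale the transmit power and the noise variance to $1$, so that the SNRs are $\gamma_{aj}=|h_{aj}|^2$ and $\gamma_{bj}=|h_{bj}|^2$. Let $C(\gamma)=\log_2(1+\gamma)$.

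A \emph{state} specifies which nodes transmit and which listen. A directed link $k\to l$ is \emph{active} if $k$ transmits and $l$ listens. In slot $t$, a listening node $l$ has input $X_{l,t}=0$ and receives
\[
Y_{l,t}=\sum_{k\to l\text{ active}}h_{kl}X_{k,t}+Z_{l,t},
\]
where $h_{kl}$ is the gain of the link. A transmitting node receives nothing, but it is convenient to give it a noise sample too. Thus $Z_t\in\mathbb{C}^4$ has one coordinate per node, and $Z=(Z_1,\dots,Z_n)$ has density $\pi^{-4n}e^{-\|z\|^2}$ on $\mathbb{C}^{4n}$.

A code of length $n$ has a fixed state sequence $s_1,\dots,s_n$, in which all 16 states are allowed. The messages $W_a$ at $A$ and $W_b$ at $B$ are uniform on $M_a$ and $M_b$ values. The nodes may share a random seed. The two messages, the seed and the noise are independent. Each transmitted symbol, and each of the final estimates $\hat W_a$ at $B$ and $\hat W_b$ at $A$, is an arbitrary measurable function of the node's own message (if any), the seed and the symbols it has already received. For every node $k$ and state $s$,
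\begin{equation}\label{power}
\sum_{t:\,s_t=s}\E|X_{k,t}|^2\le |\{t:s_t=s\}|.
\end{equation}
The fixed state sequence and the per-state power constraint are the conventions underlying \cite{PBT}. Both are spelled out in \cite[Secs.~II and III]{APBT}, which \cite{PBT} extends.

A pair $(R_a,R_b)$ is \emph{achievable} if there are codes with $n\to\infty$, $\log_2M_a\ge nR_a-o(n)$, $\log_2M_b\ge nR_b-o(n)$, and both error probabilities tending to zero.

\section{Capacity Region Outer Bound}
In this section, we first reduce the number of states and then prove the bound. The six states that appear in it, numbered as in \cite{PBT}, have the following active links.
\begin{center}
\begin{tabular}{rl@{\qquad}rl}
1: & $A\to R_1,\ R_2\to B$ & 5: & $B\to R_1,\ R_2\to A$\\
2: & $A\to R_2,\ R_1\to B$ & 6: & $B\to R_2,\ R_1\to A$\\
13: & all links out of relays & 14: & all links into relays
\end{tabular}
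\end{center}

For every state $s$, one of these six states, which we fix and call $\bar s$, contains all the active links of $s$. Indeed, if neither 13 nor 14 does, then $s$ has an active link into a relay and an active link out of a relay. These links share no node, since no node both transmits and listens. They therefore determine all four modes, and $s$ is 1, 2, 5 or 6.

\begin{theorem}[{\cite[Thm.~1]{PBT}}]\label{main}
Let $(R_a,R_b)$ be achievable with fixed state sequences under the power constraint \eqref{power}. Then there are nonnegative $\mu_1,\mu_2,\mu_5,\mu_6,\mu_{13},\mu_{14}$ with sum $1$ such that
{\small\allowdisplaybreaks
\begin{align*}
R_a&\le\mu_{14}C(\gamma_{a1}+\gamma_{a2})+\mu_1C(\gamma_{a1})+\mu_2C(\gamma_{a2}),\\
R_a&\le\mu_{14}C(\gamma_{a2})+\mu_{13}C(\gamma_{b1})+\mu_2(C(\gamma_{a2})+C(\gamma_{b1})),\\
R_a&\le\mu_{14}C(\gamma_{a1})+\mu_{13}C(\gamma_{b2})+\mu_1(C(\gamma_{a1})+C(\gamma_{b2})),\\
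R_a&\le\mu_{13}C((\sqrt{\gamma_{b1}}+\sqrt{\gamma_{b2}})^2)+\mu_1C(\gamma_{b2})+\mu_2C(\gamma_{b1}),\\
R_b&\le\mu_{14}C(\gamma_{b1}+\gamma_{b2})+\mu_5C(\gamma_{b1})+\mu_6C(\gamma_{b2}),\\
R_b&\le\mu_{14}C(\gamma_{b2})+\mu_{13}C(\gamma_{a1})+\mu_6(C(\gamma_{b2})+C(\gamma_{a1})),\\
R_b&\le\mu_{14}C(\gamma_{b1})+\mu_{13}C(\gamma_{a2})+\mu_5(C(\gamma_{b1})+C(\gamma_{a2})),\\
R_b&\le\mu_{13}C((\sqrt{\gamma_{a1}}+\sqrt{\gamma_{a2}})^2)+\mu_5C(\gamma_{a2})+\mu_6C(\gamma_{a1}).
\end{align*}}
\end{theorem}

\begin{IEEEproof}
Fix $J\subseteq\{1,2\}$, and call $B$ and the relays $R_j$ with $j\notin J$ the \emph{far} nodes. For any state $s$, put
\[
\alpha_s=\sum_{\substack{j\notin J\\ A\to R_j\text{ active}}}\!\!\gamma_{aj},
\qquad
\sqrt{\beta_s}=\sum_{\substack{j\in J\\ R_j\to B\text{ active}}}\!\!\sqrt{\gamma_{bj}},
\]
and $c_J(s)=C(\alpha_s)+C(\beta_s)$. The first four inequalities say that $R_a\le\sum_i\mu_ic_J(i)$ for $J=\emptyset,\{1\},\{2\},\{1,2\}$, in this order. Take a code for which the event $G=\{\hat W_a=W_a\}$ has probability $p>0$. We will show that
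\begin{equation}\label{finite}
\log_2(pM_a)\le\sum_{t=1}^n c_J(s_t)+\frac{7n\sqrt{1-p}}{p}.
\end{equation}

\emph{1) Shifting the noise.}
The signals that reach the far nodes from the other nodes in slot $t$ form the vector
\[
S_t=X_{A,t}\,g_t+T_t\,\mathbf e_B\in\mathbb{C}^4.
\]
Here $g_t$ has entry $h_{aj}$ at each relay counted in $\alpha_{s_t}$ and is zero elsewhere, $\mathbf e_B$ is the coordinate vector of $B$, and $T_t=\sum h_{bj}X_{R_j,t}$ is a sum over the relays counted in $\beta_{s_t}$. Put $V=Z+S$, and let $U$ consist of $W_b$ and the seed.

A listening far node receives its coordinate of $V_t$ plus signals from other far nodes. Those signals depend only on $U$ and on what the far nodes received earlier. By induction on $t$, the pair $(U,V)$ determines everything that $B$ receives. Hence $\hat W_a=\psi(U,V)$ for a fixed measurable function $\psi$.

For fixed $W_a$ and $U$, the shift $S_t$ is a function of $Z_1,\dots,Z_{t-1}$. So the map $Z\mapsto V$ preserves Lebesgue measure: when we integrate over $z_n$, then $z_{n-1}$, and so on, each substitution $v_t=z_t+S_t$ is a translation.

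\emph{2) Choosing a weight.}
Let
\[
K_t=I+g_tg_t^*+\beta_{s_t}\mathbf e_B\mathbf e_B^*,\qquad
Q(v)=\sum_t v_t^*K_t^{-1}v_t.
\]
In a slot with state $s$, we have $g_t\perp\mathbf e_B$ and $\|g_t\|^2=\alpha_s$, so $K_t$ has eigenvalues $1+\alpha_s$, $1+\beta_s$, $1$, $1$. Therefore
\[
D:=\pi^{-4n}\!\int e^{-Q(v)}dv=\prod_t\det K_t=2^{\sum_tc_J(s_t)}.
\]
Since $Z_t$ has mean zero and is independent of $S_t$,
\[
\E[V_t^*K_t^{-1}V_t]
=\frac{1+\alpha_s\E|X_{A,t}|^2}{1+\alpha_s}+\frac{1+\E|T_t|^2}{1+\beta_s}+2.
\]
Over the slots with state $s$, the average of $\E|X_{A,t}|^2$ is at most $1$ by \eqref{power}. The average of $\E|T_t|^2$ is at most $\beta_s$ by \eqref{power} and the triangle inequality in $L^2$. Thus
\begin{equation}\label{mean}
\E\,Q(V)\le4n=\E\|Z\|^2.
\end{equation}

\emph{3) Integrating over the decoding regions.}
We have the exact identity
\begin{equation}\label{identity}
\E\bigl[\one_G\,e^{\|Z\|^2-Q(V)}\bigr]=\frac{D}{M_a}.
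\end{equation}
To see this, condition on $U=u$. The factor $e^{\|Z\|^2}$ cancels the exponential in the noise density, and the change of variables in Step~1 turns the left side into
\[
\frac1{M_a}\sum_{w}\pi^{-4n}\int_{\{v:\,\psi(u,v)=w\}}e^{-Q(v)}dv=\frac{D}{M_a}.
\]
Now apply Jensen's inequality to \eqref{identity} conditionally on $G$, then $Q\ge0$ and \eqref{mean}, and then the Cauchy--Schwarz inequality:
\begin{align*}
p\ln\frac{pM_a}{D}
&\le\E\bigl[\one_G\,(Q(V)-\|Z\|^2)\bigr]\\
&\le\E\bigl[\one_{G^c}\|Z\|^2\bigr]
\le\sqrt{(1-p)\,\E\|Z\|^4}.
\end{align*}
As $\E\|Z\|^4=4n(4n+1)\le20n^2$ and $\sqrt{20}/\ln2<7$, this proves \eqref{finite}.

\emph{4) Passing to the limit.}
Take codes achieving $(R_a,R_b)$. Along a subsequence, for each of the six states $i$, the fraction of slots with $\bar s_t=i$ converges to some $\mu_i$. Adding active links cannot decrease $\alpha_s$ or $\beta_s$, so $c_J(s)\le c_J(\bar s)$. Dividing \eqref{finite} by $n$ and using $p\to1$, we get $R_a\le\sum_i\mu_ic_J(i)$ for every $J$. The weights $\mu_i$ depend on neither $J$ nor the direction of the message. Exchanging $A$ and $B$, which exchanges states $1,2$ with $5,6$, therefore gives the other four inequalities with the same weights.
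\end{IEEEproof}

The per-state form of \eqref{power} is needed for the theorem itself to hold. If $\gamma_{a1}=\gamma_{b1}=\gamma>0$ and $\gamma_{a2}=\gamma_{b2}=0$, the first and fourth inequalities add up to $2R_a\le C(\gamma)$. If power were averaged only over the whole block, $A$ and $R_1$ could each transmit at power $2$ for half the time, and decode-and-forward would achieve $R_a=C(2\gamma)/2$.

\section{Comparison with the Cutset Proof}
The proof above uses the same cuts as \cite{PBT} and reaches the same region. It shortens or removes each of the three parts of the earlier argument.

First, \cite{PBT} relies on the half-duplex cutset theorem. The proof of that theorem needs Fano's inequality, chain rules, the Markov relations of a memoryless network, and a reduction to one input distribution per state. These are replaced here by the change of variables behind \eqref{identity} and one application of Jensen's inequality.

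Second, the cutset theorem leaves 28 mutual information terms in \cite{PBT}, to be bounded over possibly correlated inputs using the maximum-entropy property of the Gaussian distribution. No input distribution is optimized here. All the terms $C(\cdot)$ come from $\det K_t$, and correlation between the relays is handled by the triangle inequality.

Third, \cite{PBT} discards eight states by appealing to a comparison of their cut capacities. Here the reduction is an inclusion between sets of links, which settles all cuts in both directions at once.

\section{Conclusions}
We proved the six-state outer bound of \cite{PBT} for the Gaussian two-way diamond channel, with fixed state sequences and per-state power constraints. The proof allows adaptive and randomized coding at all four nodes, and it uses only translation invariance of volume, Gaussian integrals and elementary inequalities. It also gives the explicit bound \eqref{finite} at every blocklength.

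\end{document}
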